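\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate,hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{The Aggregation Hierarchy is Exponentially Strict\\ for Packing and Covering Integer Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Pashkovich, Poirrier and Pulyassary proved that finitely many cuts describe the $k$-aggregation closure of a packing or covering integer program. We determine how much is gained by increasing the number $k$ of aggregated rows. For every $k$, we construct packing and covering programs with $k+1$ rows in which one $(k+1)$-aggregation cut proves a bound that needs exponentially many $k$-aggregation cuts, of any rank, even with branching on arbitrary split disjunctions. We also find the exact trade-off. If the variables are restricted to have sum at most $\sigma$, then replacing an $m$-aggregation cut takes $\sigma^{m-k}$ many $k$-aggregation cuts in the worst case, for fixed $m>k$ and up to factors polynomial in the dimension and in $\log\sigma$. In particular, the hierarchy collapses to knapsack cuts for $0/1$ programs, and semantic cutting planes with two premises polynomially simulate those with any fixed number of premises.
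\end{abstract}

\parskip 0.6\baselineskip
\parindent 0cm

\section{Introduction}

The feasible region of a \emph{packing} integer program (IP) is $Q\cap\Z^n$, where
\[
Q=\{x\in\R^n \,:\, x\geq 0 \text{ and } Ax\leq b\},
\]
the matrix $A\in\Z^{m\times n}$ is nonnegative and $b\in\Z^m$ is positive. A \emph{covering} IP has $Ax\geq b$ instead. A \emph{$k$-aggregation cut} for $Q$ is an inequality that holds on
\[
\{x\in\Z^n \,:\, x\geq 0 \text{ and } \Lambda^TAx\leq\Lambda^Tb\}
\]
for some $\Lambda\in\R^{m\times k}_+$. For $k=1$ these are the knapsack cuts, which include Chv\'atal--Gomory cuts and lifted cover inequalities. For larger $k$ they include everything that a cut generator could extract from $k$ rows and the nonnegativity constraints. At $k=m$ they give the integer hull.

This hierarchy is due to Bodur, Del Pia, Dey, Molinaro and Pokutta~\cite{Bodur}. Pashkovich, Poirrier and Pulyassary~\cite{PPP} showed that, for packing and covering IPs, the closure at each level is a polyhedron; see also~\cite{DGLZ,Zhu}. Their argument is the same for all $k$. Objective values do not distinguish the levels by much either: for a packing IP, the knapsack closure is within a factor $k+1$ of the $k$-aggregation closure~\cite{Bodur,DIW}. Dey, Iroume and Wang~\cite{DIW} obtained an unbounded ratio between the first two closures by allowing negative coefficients.

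These results compare single rounds of cuts. They leave open whether a cut from $k+1$ rows can always be replaced by a moderate number of cuts from $k$ rows, each of which may use the earlier ones. If it could, then multi-row cuts would never shorten a computation by more than a polynomial factor.

We show that the answer is governed by the range of the variables. For all $m\geq 2$ and $V\geq2$, we construct a packing IP and a covering IP with $m$ rows and encoding size polynomial in $m$ and $\log V$. Each has a valid inequality such that, for every $k<m$, every branch-and-cut proof of it with $k$-aggregation cuts has at least
\[
\frac{V^{m-k}}{(7m\log(mV))^{k+1}}
\]
nodes (Theorems~\ref{thm:packing} and~\ref{thm:covering}). So each level of the hierarchy is exponentially stronger than the one below it, where exponential means $2^{\mathrm{size}^{\Omega(1)}}$. In the other direction, if the variables are restricted to have sum at most $\sigma$, then every $m$-aggregation cut can be derived with
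\[
\big(O(\sigma n\log(2n\sigma))\big)^{m-k}
\]
$k$-aggregation cuts and no branching (Theorem~\ref{thm:bounded}). The lower bound shows that the exponent of $\sigma$ is optimal for all $m$ and $k$.

The closest earlier result is by Filmus, Hrube\v{s} and Lauria~\cite{FHL}. They studied \emph{semantic cutting planes}, where one may infer any inequality that follows from two earlier ones on $\{0,1\}^n$. They proved that this rule is exponentially stronger than Chv\'atal--Gomory cuts, which can be read as a separation just below the first level of the hierarchy. They also asked whether more premises add power. Hrube\v{s} and Pudl\'ak~\cite{HP} answered the analogous question for monotone real circuits. Corollary~\ref{cor:semantic} shows for the proof system itself that a fixed number of premises gains only a factor polynomial in $n$.

The known exponential lower bounds for cutting planes and for branch-and-bound in~\cite{Pudlak,FHL,GGKS,GP} concern $0/1$ programs. By Theorem~\ref{thm:bounded}, no family of $0/1$ programs separates two fixed levels. A strict hierarchy is known for $t$-branch split cuts~\cite{DG}, but it relies on a continuous variable that prevents finite convergence. In a pure IP, the first level already converges finitely.

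\section{Our Technique}

For the upper bound, we use that an equation costs no row, because cuts for a face of a polytope can be lifted to the polytope. By bit scaling, we sweep the region violating a given cut with about $\sigma$ hyperplanes per bit. On each hyperplane one row can be dropped, and we proceed by induction.

For the lower bound, we start from an unsatisfiable formula whose clauses are divided into $m+1$ groups. We first prove that the formula stays hard when every cut may use all groups but one for free. We then attach to each group an integer \emph{switch} $s_j$, which enforces the group when $s_j\geq1$. The $m$ rows of the IP turn on $m$ switches, and the inequality to be proved says that the last switch is off.

A $k$-aggregation cut involves only $k+1$ linear functions of the switches. We show that if $k+1$ halfspaces have many more than $V^{k+1}$ common points in $\{1,\ldots,V\}^{m+1}$, then they have a common integer point at which some switch is off. Hence we can deny a cut the use of one group by discarding about $V^{k+1}$ of the $V^{m+1}$ switch settings. A proof with far fewer than $V^{m-k}$ nodes never exhausts the settings, and so gives a short refutation of the formula.

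\section{Bounded Integer Programs}

We write inequalities as $h\geq0$, where $h$ is an affine function with real coefficients. We call $h$ \emph{integral} if its coefficients, including the constant term, are integers, and we let $\|h\|$ be their largest absolute value. Logarithms are in base $2$, and $[V]:=\{1,\ldots,V\}$. For a positive integer $\sigma$, let
\[
B_\sigma:=\{x\in\R^n \,:\, x\geq0\text{ and }\one^Tx\leq\sigma\}.
\]

\begin{definition}
Let $P\subseteq\R^n$ be a polyhedron, $S\subseteq\Z^n$ and $k\geq1$. An inequality $h_0\geq0$ is a \emph{$k$-aggregation cut} for $P$ over the \emph{ground set} $S$ if there are inequalities $h_1\geq0,\ldots,h_k\geq0$, valid for $P$, such that every point of $S$ satisfying them satisfies $h_0\geq0$. We call them the \emph{premises} of the cut.
\end{definition}

The default ground set is $\Z^n_+$. By Farkas' lemma, this gives the cuts of the introduction. A smaller ground set, such as $\{0,1\}^n$, lets every cut use further constraints for free.

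\begin{definition}
A \emph{branch-and-cut proof} of $h\geq0$ from $P$ is a finite rooted tree of polyhedra, with root $P$, such that $h\geq0$ is valid at every leaf and every other node $P'$ has either
\begin{enumerate}[(i)]
\item one child $P'\cap\{h_0\geq0\}$, where $h_0\geq0$ is a $k$-aggregation cut for $P'$, or
\item two children $P'\cap\{g\leq0\}$ and $P'\cap\{g\geq1\}$, where $g$ is integral.
\end{enumerate}
A \emph{cutting-plane proof} is one without branching. A \emph{refutation} is a proof of $-1\geq0$.
\end{definition}

The ground set is the same at all nodes, while earlier cuts and branching constraints enter through the premises. We also consider proofs over a nonempty family $\cS$ of ground sets, where each cut may use any one member of $\cS$. Let $\cS|_H:=\{S\cap H : S\in\cS\}$. Observe that the cuts and branchings of a proof still give a proof if $P$ or the ground sets are made smaller. In this section $k$ is fixed, and all proofs use $k$-aggregation cuts.

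Define
\[
r=r(n,\sigma):=(\sigma+1)\big(\lceil (n+1)\log((n+1)\sigma)\rceil+3\big).
\]

\begin{theorem}\label{thm:bounded}
Let $P\subseteq B_\sigma$ be a polytope, $S\subseteq\Z^n\cap B_\sigma$ and $m\geq k\geq1$. Every $m$-aggregation cut for $P$ over $S$ has a cutting-plane proof from $P$ with at most $(3r)^{m-k}$ many $k$-aggregation cuts over $S$.
\end{theorem}

We begin with a standard bound from threshold logic~\cite{Muroga}.

\begin{lemma}\label{lem:small}
For every affine $h$ on $\R^n$ and every integer $U\geq1$ there is an integral $h'$ with $\|h'\|\leq((n+1)U)^{n+1}$ such that $h\geq0$ and $h'\geq0$ have the same solutions in $\Z^n\cap[-U,U]^n$.
\end{lemma}
\begin{proof}
For each $x\in\Z^n\cap[-U,U]^n$, require $h'(x)\geq0$ if $h(x)\geq0$, and $h'(x)\leq-1$ otherwise. This is a linear system of rank $n+1$ in the coefficients of $h'$, and a large multiple of $h$ solves it. Take a vertex and multiply it by the absolute value of its basis determinant. By Cramer's rule, the resulting coefficients are integers of absolute value at most $(n+1)!\,U^{n+1}$.
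\end{proof}

The next lemma adapts the lifting of Chv\'atal--Gomory cuts from a face~\cite{Schrijver,CCT}.

\begin{lemma}\label{lem:face}
Let $P$ be a polytope, let $g$ be integral and nonnegative on $P$, and let $H:=\{g=0\}$. Assume that all members of $\cS$ are finite, or that $\cS=\{\Z^n_+\}$ and every variable has a negative coefficient in $g$. If $P\cap H$ has a cutting-plane refutation with $\ell$ cuts over $\cS|_H$, then $g\geq1$ has a cutting-plane proof from $P$ with at most $\ell+1$ cuts over $\cS$.
\end{lemma}
\begin{proof}
We use induction on $\ell$. If $P\cap H=\emptyset$, then $g\geq\varepsilon$ is valid for $P$ for some $\varepsilon>0$, so $g\geq1$ is a cut.

Otherwise, let $h_0\geq0$ be the first cut of the refutation, with premises $h_1\geq0,\ldots,h_k\geq0$ and ground set $S\cap H$. Put $h_i':=h_i+\lambda g$ for $i=0,\ldots,k$. For large $\lambda$, the functions $h_1',\ldots,h_k'$ are nonnegative at every vertex of $P$, and hence on $P$. Moreover, each ratio $|h_i|/|g|$ is bounded on $S\setminus H$. This is clear for finite $S$, and in the other case it follows from $|g(x)|\geq1$ and $\one^Tx\leq|g(0)|+|g(x)|$. So for large $\lambda$, all of $h_0',\ldots,h_k'$ have the sign of $g$ on $S\setminus H$. On $S\cap H$ they agree with $h_0,\ldots,h_k$.

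It follows that $h_0'\geq0$ is a cut for $P$ over $S$. On $H$ it coincides with $h_0\geq0$, so the inductive hypothesis applies to $P\cap\{h_0'\geq0\}$.
\end{proof}

We now cover a halfspace by few hyperplanes, ordered so that each in turn defines a face. Related bit-scaling arguments appear in~\cite{ES,HaPo,HP}.

\begin{lemma}\label{lem:sweep}
Let $g$ be integral with $\|g\|\leq2^T$, where $T$ is a positive integer, and let $\rho:=(\sigma+1)(T+2)$. There are integral functions $g_1,\ldots,g_\rho$ with $g_\rho=g$ such that, on $B_\sigma$,
\[
g_1\geq0,\qquad g_i\geq1\ \Rightarrow\ g_{i+1}\geq0\quad(i<\rho),\qquad g_i=0\ \Rightarrow\ g\leq0\quad(i\leq\rho).
\]
\end{lemma}
\begin{proof}
Let $\omega:=\sigma+1$. Obtain $f_t$ from $g/2^t$ by rounding all coefficients down. On $B_\sigma$ we have
\[
f_T\geq-\omega,\qquad f_{t-1}\geq2f_t,\qquad g/2^t\leq f_t+\omega.
\]
For $t=T,T-1,\ldots,1$, list the functions $f_t+a$ with $a=2\omega-1,2\omega-2,\ldots,\omega$. Then list $g+a$ with $a=2\omega-1,\ldots,0$. The list has $\rho$ entries. The first and third claims follow from the first and third displayed inequalities. The second claim is clear within each value of $t$. Between consecutive values, $f_t+\omega\geq1$ gives $f_{t-1}\geq2-2\omega$.
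\end{proof}

\begin{lemma}\label{lem:step}
Let $P\subseteq B_\sigma$ be a polytope, let $\cS$ consist of subsets of $\Z^n\cap B_\sigma$, and let $h$ be affine. Suppose that, whenever $H$ is the zero set of an affine function and $h<0$ on $H\cap\Z^n\cap B_\sigma$, the polytope $P\cap H$ has a cutting-plane refutation with at most $\ell$ cuts over $\cS|_H$. Then $h\geq0$ has a cutting-plane proof from $P$ with at most $r(\ell+1)+1$ cuts over $\cS$.
\end{lemma}
\begin{proof}
Take $h'$ from Lemma~\ref{lem:small} with $U=\sigma$, and put $g:=h'+1$. Lemma~\ref{lem:sweep}, with $T=\lceil(n+1)\log((n+1)\sigma)\rceil+1$, gives $g_1,\ldots,g_r$. The inequality $g_1\geq0$ is valid for $P$. Suppose that $g_i\geq0$ is valid for the current polytope. The hypothesis applies to $H=\{g_i=0\}$, so by Lemma~\ref{lem:face} at most $\ell+1$ cuts give $g_i\geq1$, and hence $g_{i+1}\geq0$ if $i<r$. At the end $h'\geq0$ is valid, and one more cut gives $h\geq0$.
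\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
We use induction on $m$, the case $m=k$ being trivial. Let $m>k$, and let $h_0\geq0$ be a cut with premises $h_1\geq0,\ldots,h_m\geq0$. Take $H$ as in Lemma~\ref{lem:step} with $h=h_0$. No point of $S\cap H$ satisfies all $m$ premises. As $S$ is finite, $h_m\leq-\varepsilon$ is an $(m-1)$-aggregation cut for $P\cap H$ over $S\cap H$, for some $\varepsilon>0$. By induction it has a proof with at most $\ell:=(3r)^{m-k-1}$ cuts. Since $h_m\geq0$ on $P$, this proof is a refutation. Lemma~\ref{lem:step} gives the bound $r(\ell+1)+1\leq3r\ell$.
\end{proof}

A \emph{semantic cutting planes refutation of fan-in $m$} is a sequence of inequalities, ending with $-1\geq0$, in which every line is an axiom or follows on $\{0,1\}^n$ from at most $m$ earlier lines.

\begin{corollary}\label{cor:semantic}
A semantic cutting planes refutation of fan-in $m$ with $L$ lines and $n\geq2$ variables can be transformed into one of fan-in two with $L\cdot n^{O(m)}$ lines.
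\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:bounded} to each inference, with $k=1$, $\sigma=n$, $S=\{0,1\}^n$, and $P$ the part of $[0,1]^n$ satisfying its premises. By Farkas' lemma and Carath\'eodory's theorem, an inequality valid for the current polytope follows from a nonnegative combination of at most $n+1$ of its constraints. So each cut, and the final conclusion, takes $O(n)$ inferences of fan-in two.
\end{proof}

For packing polytopes, the bound on the variables need not be part of the ground set.

\begin{theorem}\label{thm:boundedpacking}
Let $Q\subseteq B_\sigma$ be a packing polytope and $m>k\geq1$. Let $c^Tx\leq\delta$ be an $m$-aggregation cut for $Q$ over $\Z^n_+$ whose coefficients are nonnegative integers of at most $T$ bits. Then it has a cutting-plane proof from $Q$ with at most $3(\sigma+1)^2(T+2)(3r)^{m-k-1}$ many $k$-aggregation cuts over $\Z^n_+$.
\end{theorem}
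\begin{proof}
Setting the variables outside the support of $c$ to zero gives the projection of $Q$ onto that support. The inequality is an $m$-aggregation cut for this projection, and a proof from the projection is also a proof from $Q$. So we may assume that $c>0$.

Apply Lemma~\ref{lem:sweep} to $g:=\delta+1-c^Tx$. By construction, every variable has a negative coefficient in every $g_i$. By Lemma~\ref{lem:face}, it suffices to refute each $Q\cap\{g_i=0\}$ over the finite set $\Z^n_+\cap\{g_i=0\}$. To do so, apply Lemma~\ref{lem:face} to $a-\one^Tx$ for $a=\sigma,\sigma-1,\ldots,0$. Each resulting ground set lies in $B_\sigma$, and all its points violate the cut. As in the proof of Theorem~\ref{thm:bounded}, the corresponding face has a refutation with at most $\ell:=(3r)^{m-k-1}$ cuts. The total is at most $(\sigma+1)(T+2)\big((\sigma+1)(\ell+1)+1\big)$.
\end{proof}

\section{Partitioned Formulas}

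Let $\Phi$ be a formula in conjunctive normal form with variables $w\in\{0,1\}^N$. Write its clauses as $\psi_i(w)\geq1$ for $i=1,\ldots,|\Phi|$, where the affine function $\psi_i$ counts the true literals. Assign each clause $i$ to a \emph{group} $j(i)\in[d]$, and define
\begin{align*}
P_\Phi&:=\{w\in[0,1]^N \,:\, \psi_i(w)\geq1\text{ for all }i\},\\
W_j&:=\{w\in\{0,1\}^N \,:\, \psi_i(w)\geq1\text{ for all }i\text{ with }j(i)\neq j\}.
\end{align*}
Let $\cW:=\{W_1,\ldots,W_d\}$. A cut over $\cW$ may use for free all clauses outside one group of its choice.

\begin{theorem}\label{thm:formula}
For all integers $d,L\geq2$ there is an unsatisfiable formula $\Phi$ with $d$ groups, with $N$ and $|\Phi|$ bounded by a polynomial in $d$ and $\log L$, such that every branch-and-cut refutation of $P_\Phi$ with $d$-aggregation cuts over $\cW$ has more than $L$ nodes.
\end{theorem}

First we remove branching. The recursion on the smaller subtree is that of~\cite{Fleming,GP}.

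\begin{lemma}\label{lem:tree}
Let $\gamma:=2+\log r(N,N)$. If a polytope $P\subseteq[0,1]^N$ has a branch-and-cut refutation with $L$ nodes and $d$-aggregation cuts over $\cW$, then it has a cutting-plane refutation with at most $L^\gamma-1$ such cuts.
\end{lemma}
\begin{proof}
We use induction on $L$. The claim is immediate if the root is a leaf or has one child. Suppose that it has children $P\cap\{g\leq0\}$ and $P\cap\{g\geq1\}$, whose subtrees have $L_1$ and $L_2$ nodes. Replacing $g$ by $1-g$ if necessary, assume $L_1\leq L/2$.

We apply Lemma~\ref{lem:step} with $\sigma=N$ and $h=g-1$. For $H$ as in that lemma, $g\leq0$ is a cut over $\cW|_H$. After adding it, we can use the refutation of the first child. So the hypothesis holds with $\ell=L_1^\gamma$. We derive $g\geq1$ and then refute the second child. Since $2r=2^{\gamma-1}$, the number of cuts is at most
\[
r(L_1^\gamma+1)+L_2^\gamma\;\leq\;2^{\gamma-1}L_1^\gamma+L_2^\gamma\;\leq\;(L_1+L_2)L^{\gamma-1}\;\leq\;L^\gamma-1.\qedhere
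\]
\end{proof}

Our formula is Tseitin's parity formula~\cite{Tseitin} on a grid, composed with the index function. The analysis follows the lifting method of Garg, G\"o\"os, Kamath and Sokolov~\cite{GGKS}. Their theorem does not allow free groups of clauses, so we give a complete argument.

Let $q\geq d$ be larger than a suitable absolute constant, and let $E$ be the edge set of the $q\times q$ grid. Give one vertex charge $1$ and all others charge $0$. A vector $z\in\{0,1\}^E$ \emph{violates} a vertex if the sum of $z$ over the incident edges differs from the charge modulo $2$. Every $z$ violates an odd number of vertices. If $z$ violates only $v$, then flipping $z$ along a path from $v$ to $v'$ gives a vector that violates only $v'$.

Partition the vertices into $d$ classes, each containing a whole vertical line of the grid. If $I\subseteq E$ and $|I|<q$, then some horizontal line and some vertical line contain no edge of $I$. All such lines lie in one component of the grid with $I$ deleted, which we call $K(I)$. Thus
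\begin{equation}\label{eq:K}
K(I)\text{ meets every class,}\qquad K(I')\subseteq K(I)\ \text{ if } I\subseteq I'\text{ and }|I'|<q.
\end{equation}

Let $M$ be the least power of two with $M\geq q^5$. The variables of $\Phi$ are $w=(p,y)$, where $p\in[M]^E$ is written with $\log M$ bits per edge and $y\in\{0,1\}^{E\times[M]}$. Define $z(p,y)\in\{0,1\}^E$ by $z(p,y)_e:=y_{e,p_e}$. Consider a vertex $v$, and values $a_e\in[M]$ and $\zeta_e\in\{0,1\}$ on its incident edges such that $\zeta$ has the wrong parity. For every such choice, $\Phi$ has the clause that is false exactly when $p_e=a_e$ and $y_{e,a_e}=\zeta_e$ on all these edges. Its group is the class of $v$.

The formula is unsatisfiable, and both $N$ and $|\Phi|$ are $q^{O(1)}$. We have $(p,y)\in W_j$ if and only if all vertices violated by $z(p,y)$ are in class $j$.

The \emph{density} of a set of vectors $p$, or of vectors $y$, is its probability under the uniform distribution. For $J\subseteq E$, a nonempty set $X\subseteq[M]^J$ is \emph{spread} if a uniformly random $p\in X$ satisfies $\Pr[p_I=a]\leq(2/M)^{|I|}$ for all $I\subseteq J$ and $a\in[M]^I$. Let
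\[
\varepsilon:=\exp\big(-M/(16|E|)\big)\leq\exp(-q^3/32).
\]
The next lemma is a version of the full range lemma of~\cite{GGKS,LMMPZ}. The reduction to positive clauses is from~\cite{LMMPZ}. We use Janson's inequality~\cite[Theorem 2.14]{JLR} in the following form. Let $\Gamma$ be a random set containing each element independently, and let $Z$ count the members of a finite family of nonempty sets $A_p$ that lie in $\Gamma$. Then
\[
\Pr[Z=0]\leq\exp\Big(-\frac{(\E Z)^2}{2\overline\Delta}\Big),\qquad
\overline\Delta:=\sum_{(p,p'):\,A_p\cap A_{p'}\neq\emptyset}\Pr[A_p\cup A_{p'}\subseteq\Gamma],
\]
where the sum includes the pairs with $p=p'$.

\begin{lemma}\label{lem:range}
If $X\subseteq[M]^J$ is spread and $Y\subseteq\{0,1\}^{E\times[M]}$ has density greater than $\varepsilon$, then some $p\in X$ satisfies $\{(y_{e,p_e})_{e\in J} : y\in Y\}=\{0,1\}^J$.
\end{lemma}
\begin{proof}
We may assume $J\neq\emptyset$. Suppose that every $p\in X$ misses some vector. Then for each $p\in X$ there is a clause, on the variables indexed by $A_p:=\{(e,p_e):e\in J\}$, that all of $Y$ satisfies.

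Making all occurrences of one variable positive does not decrease the number of common solutions of these clauses. Indeed, fix the other variables. If both values of the variable gave solutions, they still do. If one value did, then the value $1$ now does. So we may make all literals positive. The density of $Y$ is therefore at most $\Pr[Z=0]$, where $\Gamma$ is the set of zeros of a uniformly random $y$.

Let $\xi$ be the number of coordinates on which two independent uniform elements of $X$ agree. Since $X$ is spread and $2|E|\leq M$,
\[
\frac{\overline\Delta}{(\E Z)^2}=\E\big[2^\xi\,1_{\xi\geq1}\big]\leq2\,\E[2^\xi-1]
\leq2\sum_{\emptyset\neq I\subseteq J}\Big(\frac2M\Big)^{|I|}\leq\frac{8|E|}{M}.
\]
Hence $\Pr[Z=0]\leq\varepsilon$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:sequence}
Let $f_1,\ldots,f_\ell$ be affine functions on $\R^N$ with $f_\ell\equiv-1$. Suppose that every inequality $f_t\geq0$ follows, on some member of $\cW$, from at most $d$ of the earlier ones. Then $\ell>2^{\tau-1}$, where $\tau:=\lfloor(q-1)/(d+1)\rfloor$.
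\end{lemma}
\begin{proof}
Assume $\ell\leq2^{\tau-1}$. Start with $Y:=\{0,1\}^{E\times[M]}$. As long as one of the sets
\begin{equation}\label{eq:fibre}
\{y\in Y \,:\, f_t(p,y)<0\text{ and }z(p,y)=z\},\qquad t\in[\ell],\ p\in[M]^E,\ z\in\{0,1\}^E,
\end{equation}
is nonempty and has density at most $\varepsilon$, delete it from $Y$. Each triple $(t,p,z)$ is used at most once, so the deleted density is at most $2^q(2M)^{|E|}\varepsilon\leq1/2$ for large $q$. Fix the final set $Y$. Every set~\eqref{eq:fibre} is now empty or has density greater than $\varepsilon$.

Call $p$ \emph{good for $t$} if there is a set $I\subseteq E$ with $|I|\leq\tau$, its \emph{witness}, with the following property: $f_t(p,y)\geq0$ whenever $y\in Y$, the vector $z(p,y)$ violates exactly one vertex, and that vertex is in $K(I)$. Let $X_t$ consist of those $p$ that are good for $1,\ldots,t-1$ but not for $t$. We claim that $X_t$ has density at most $2^{-\tau}$.

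Suppose not. Choose an inclusionwise maximal $I\subseteq E$ for which some $a\in[M]^I$ satisfies $\Pr_{p\in X_t}[p_I=a]\geq(2/M)^{|I|}$. The empty set has this property, so $I$ exists. The density of $X_t$ is then at most $2^{-|I|}$, so $|I|<\tau$. By maximality, $X':=\{p\in X_t:p_I=a\}$ is spread as a subset of $[M]^{E\setminus I}$.

Write $f_t(p,y)=f'(p)+f''(y)$, and let $p^0$ maximize $f'$ on $X'$. As $p^0$ is not good for $t$, there is $y^0\in Y$ with $f_t(p^0,y^0)<0$ such that $z^0:=z(p^0,y^0)$ violates a single vertex, which lies in $K(I)$. Let $Y'$ be the set~\eqref{eq:fibre} for $(t,p^0,z^0)$. It contains $y^0$, so its density exceeds $\varepsilon$. We have
\begin{equation}\label{eq:rect}
f_t(p,y)<0\quad\text{and}\quad z(p,y)_I=z^0_I\qquad\text{for all }p\in X',\ y\in Y'.
\end{equation}
By Lemma~\ref{lem:range}, there is $p\in X'$ such that every $z$ with $z_I=z^0_I$ equals $z(p,y)$ for some $y\in Y'$.

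Suppose that $f_t\geq0$ follows on $W_j$ from the inequalities $f_{t'}\geq0$ with $t'\in D$, where $D\subseteq[t-1]$ and $|D|\leq d$. Our $p$ is good for each $t'\in D$, with a witness $I_{t'}$. The union $I'$ of $I$ and these witnesses has at most $(d+1)\tau<q$ edges. By~\eqref{eq:K}, there is a vertex $v$ of class $j$ in $K(I')$, and $v$ lies in $K(I)$ and in every $K(I_{t'})$.

Flip $z^0$ along a path in $K(I)$ to obtain a vector $z$ that violates only $v$. The path has no edge in $I$, so $z=z(p,y)$ for some $y\in Y'$. Then $(p,y)\in W_j$, and the witnesses give $f_{t'}(p,y)\geq0$ for all $t'\in D$. Hence $f_t(p,y)\geq0$. This contradicts~\eqref{eq:rect} and proves the claim.

By the claim, the vectors $p$ that are good for all $t$ form a set of density at least $1/2$, and any such set is spread. By Lemma~\ref{lem:range}, one of them satisfies $\{z(p,y):y\in Y\}=\{0,1\}^E$. Let $I$ be its witness for $\ell$. The zero vector violates exactly one vertex, so by flipping a path we find a vector whose only violated vertex is in $K(I)$. Thus $f_\ell(p,y)\geq0$ for some $y$, which is impossible.
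\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Suppose that there is a refutation with at most $L$ nodes. By Lemma~\ref{lem:tree}, there is a cutting-plane refutation with $L^{O(\log q)}$ cuts. Stop it as soon as the polytope is empty, and let $\nu$ be the total number of its cuts and of the constraints of $P_\Phi$.

We turn it into a sequence as in Lemma~\ref{lem:sequence}. Each constraint of $P_\Phi$ holds on some $W_j$, because $d\geq2$. By Farkas' lemma, each premise of a cut is implied by a nonnegative combination of constraints and earlier cuts, and $-1\geq0$ is such a combination at the end. We list the partial sums of these combinations, each of which follows from at most two earlier lines. The sequence has $O(d\nu^2)$ lines.

Lemma~\ref{lem:sequence} now gives $q/d=O(\log q\cdot\log L)$. This is false for $q=\lceil C(d\log L)^2\rceil$ with a sufficiently large absolute constant $C$.
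\end{proof}

\section{Packing Integer Programs}

We can now prove the main result.

\begin{theorem}\label{thm:packing}
For all integers $m,V\geq2$ there are a packing polytope $Q=\{x\in\R^n_+:Ax\leq b\}$ with $m$ rows, an inequality $c^Tx\leq\delta$ and an integer $\sigma\geq V$ with the following properties.
\begin{enumerate}[(a)]
\item The entries of $A,b,c,\delta$ are positive integers. Their total encoding size and the ratio $\sigma/V$ are bounded by a polynomial in $m$ and $\log V$.
\item The inequality is valid for $Q\cap\Z^n$, and hence is an $m$-aggregation cut for $Q$.
\item For $1\leq k<m$, every branch-and-cut proof of the inequality from $Q$ with $k$-aggregation cuts has at least
\[
\frac{V^{m-k}}{(7m\log(mV))^{k+1}}
\]
nodes. This holds even for proofs from $Q\cap B_\sigma$ over the ground set $\Z^n\cap B_\sigma$.
\end{enumerate}
\end{theorem}

By (b), the bound in (c) applies in particular to every such proof of optimality for $\max\{c^Tx:x\in Q\cap\Z^n\}$.

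Fix $m$ and $V$, and let $d:=m+1$ and $U:=3V$. For $1\leq k<m$, define
\[
\eta:=\lceil(d+2)\log((d+1)U)\rceil,\qquad\mu:=(\eta V+1)^{k+1}.
\]
Since $m,V\geq2$, we have $\eta+1\leq7m\log(mV)$. The first lemma finds a point at which a switch is off. Its proof is a variant of the reflection argument of Hayes and Larman~\cite{HL}.

\begin{lemma}\label{lem:cell}
Let $h_0,\ldots,h_k$ be affine functions on $\R^d$. If more than $\mu$ points of $[V]^d$ satisfy $h_0\geq0,\ldots,h_k\geq0$, then so does some $s^\star\in\Z^d\cap[-U,U]^d$ with $s^\star_j\leq0$ for some $j$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:small}, we may assume that each $h_i$ is integral with $\|h_i\|\leq((d+1)U)^{d+1}$. At the given points, its values then lie in $\{0\}\cup[1,2^\eta)$. Divide each interval $[2^t,2^{t+1})$, for $0\leq t<\eta$, into $V$ intervals of equal length. Together with $\{0\}$, this gives $\eta V+1$ parts. By the pigeonhole principle, there are two distinct given points $s,s'$ such that $h_i(s)$ and $h_i(s')$ are in the same part for every $i$. Thus
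\[
|h_i(s')-h_i(s)|\leq h_i(s)/V\qquad\text{for }i=0,\ldots,k.
\]
Let $\lambda:=\lceil V/\|s'-s\|_\infty\rceil$. As $\lambda\leq V$, both integer points $s\pm\lambda(s'-s)$ satisfy all the inequalities. As $V\leq\lambda\|s'-s\|_\infty\leq2V$, both lie in $[-U,U]^d$, and one of them has a nonpositive coordinate.
\end{proof}

We now construct the IP. Take $\Phi$ from Theorem~\ref{thm:formula}, with $d$ groups and $L=V^d$. The variables are $x=(w,\bar w,t,u,u_0)$, where $w,\bar w\in\R^N$, $t\in\R^d$, $u\in\R^{|\Phi|}$ and $u_0\in\R$. The switches are the affine functions $s_j:=U-t_j$. Let
\[
\sigma:=N+2Ud+U(N+1)|\Phi|,
\]
and consider the equations
\begin{equation}\label{eq:system}
w+\bar w=\one,\qquad u_i=U\psi_i(w)-s_{j(i)}\quad(i=1,\ldots,|\Phi|),\qquad\one^Tx=\sigma.
\end{equation}
For prescribed $w\in\R^N$ and $s\in\R^d$ they have a unique solution $x=\phi(w,s)$, and $\phi$ is an affine map with integer coefficients. If $w\in[0,1]^N$ and $s\in[-U,U]^d$, then $\bar w\geq0$, $0\leq t_j\leq2U$ and $u_i\leq U(N+1)$ for $i\geq1$, so $u_0\geq0$. For such $w$ and $s$ we therefore have
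\begin{equation}\label{eq:nonneg}
\phi(w,s)\in B_\sigma\quad\Longleftrightarrow\quad s_{j(i)}\leq U\psi_i(w)\ \text{ for all clauses }i.
\end{equation}

Next, we merge the equations into one by the classical positional encoding~\cite{Bradley}. It is applied to a formula with slack variables in~\cite{FHL} as well. Write~\eqref{eq:system} as $f_1=0,\ldots,f_\rho=0$ with integral $f_i$, the last being $f_\rho=\sigma-\one^Tx$. Let
\[
\mathcal H:=\{s_1-1,\ \ldots,\ s_m-1,\ -s_d\},
\]
and let $\Delta$ be the largest value of $\|f\|$ for $f\in\mathcal H\cup\{f_1,\ldots,f_{\rho-1}\}$. Define
\[
\Theta:=\Delta(\sigma+2)+1,\qquad G:=\sum_{i=1}^{\rho}\Theta^if_i,
\]
\[
Q:=\{x\in\R^n_+ \,:\, G+s_j-1\geq0\text{ for }j=1,\ldots,m\}.
\]
The inequality $c^Tx\leq\delta$ is $G-s_d\geq0$. We call it the \emph{target}.

\begin{lemma}\label{lem:valid}
Properties (a) and (b) hold.
\end{lemma}
\begin{proof}
For $h\in\mathcal H$, every coefficient of $G+h-\Theta^\rho f_\rho$ has absolute value at most $\Delta\sum_{i=0}^{\rho-1}\Theta^i<\Theta^\rho$. So in $G+h$ every variable has a negative coefficient, and the constant term is positive. The numbers $n$, $\rho$, $\log\Theta$ and $\sigma/V$ are bounded by a polynomial in $m$ and $\log V$. This proves (a).

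Let $x\in Q\cap\Z^n$. Suppose first that $x$ violates~\eqref{eq:system}, and let $i$ be the largest index with $f_i(x)\neq0$. Then
\[
1+\one^Tx\leq1+\sigma+|f_\rho(x)|\leq(\sigma+2)|f_i(x)|.
\]
So each function in $\mathcal H\cup\{f_1,\ldots,f_{i-1}\}$ has absolute value at most $(\Theta-1)|f_i(x)|$ at $x$. Consequently,
\begin{equation}\label{eq:sign}
G(x)+h(x)\text{ and }G(x)-h(x)\text{ have the sign of }f_i(x)\text{ for every }h\in\mathcal H.
\end{equation}
The first row of $Q$ forces this sign to be positive, and the target follows.

Now suppose that $x$ satisfies~\eqref{eq:system}. Then $G(x)=0$, so $s_1,\ldots,s_m\geq1$. Also $w\in\{0,1\}^N$, so $\psi_i(w)=0$ for some clause $i$. From $u_i\geq0$ we get $s_{j(i)}\leq0$. Hence $j(i)=d$, and the target holds.
\end{proof}

It remains to eliminate the switches from a proof. For a polytope $P\subseteq\R^n$ and a nonempty set $R\subseteq[V]^d$, define the polytope
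\[
P[R]:=\{w\in[0,1]^N \,:\, \phi(w,s)\in P\text{ for all }s\in R\}.
\]
As in the interpolation argument of~\cite{GP}, we keep the shape of the tree and choose new right-hand sides.

\begin{lemma}\label{lem:transfer}
Suppose that the target has a branch-and-cut proof from $P$ with $L$ nodes and $k$-aggregation cuts over $\Z^n\cap B_\sigma$. If $R\subseteq[V]^d$ and $|R|\geq\mu L$, then $P[R]$ has a branch-and-cut refutation with at most $L$ nodes and $k$-aggregation cuts over $\cW$.
\end{lemma}
\begin{proof}
We use induction on $L$. If $L=1$, the target is valid for $P$. At $\phi(w,s)$ with $s\in R$ we have $G-s_d=-s_d<0$, so $P[R]=\emptyset$.

Suppose that the root has one child $P'=P\cap\{h_0\geq0\}$, obtained with premises $h_1\geq0,\ldots,h_k\geq0$. Write
\[
h_i(\phi(w,s))=\alpha_i(w)+\beta_i(s)\qquad(i=0,\ldots,k),
\]
with $\alpha_i$ affine and $\beta_i$ linear. For $i\geq1$, let $\theta_i:=\min_{s\in R}\beta_i(s)$. Then $\alpha_i+\theta_i\geq0$ is valid for $P[R]$.

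Order $R$ by nondecreasing $\beta_0$. As $|R|\geq2\mu$, there is a point in position $\mu+1$. Let $\theta_0$ be the value of $\beta_0$ at that point, and obtain $R'$ from $R$ by deleting the first $\mu$ points. The first $\mu+1$ points satisfy
\[
\beta_0(s)\leq\theta_0,\qquad\beta_i(s)\geq\theta_i\quad(i=1,\ldots,k).
\]
By Lemma~\ref{lem:cell}, so does some $s^\star\in\Z^d\cap[-U,U]^d$ with $s^\star_j\leq0$ for some $j$.

We claim that $\alpha_0+\theta_0\geq0$ is a $k$-aggregation cut for $P[R]$ over $W_j$. Let $w\in W_j$ satisfy $\alpha_i(w)+\theta_i\geq0$ for $i=1,\ldots,k$. The condition in~\eqref{eq:nonneg} holds for $(w,s^\star)$: in group $j$ because $s^\star_j\leq0$, and in the other groups because $w$ satisfies their clauses. So $\phi(w,s^\star)$ lies in $\Z^n\cap B_\sigma$. It satisfies the premises $h_1\geq0,\ldots,h_k\geq0$, and therefore
\[
0\leq h_0(\phi(w,s^\star))=\alpha_0(w)+\beta_0(s^\star)\leq\alpha_0(w)+\theta_0.
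\]
This proves the claim. Since $\beta_0\geq\theta_0$ on $R'$, we have $P[R]\cap\{\alpha_0+\theta_0\geq0\}\subseteq P'[R']$. As $|R'|\geq\mu(L-1)$, the inductive hypothesis applies.

Finally, suppose that the root has children $P_1=P\cap\{g\leq0\}$ and $P_2=P\cap\{g\geq1\}$, whose subtrees have $L_1$ and $L_2$ nodes. Write $g(\phi(w,s))=\alpha(w)+\beta(s)$ with $\alpha$ and $\beta$ integral. Order $R$ by nondecreasing $\beta$. Let $R_1$ consist of the first $\mu L_1$ points, let $R_2:=R\setminus R_1$, and let $\theta:=\max_{s\in R_1}\beta(s)$. Then $\alpha+\theta$ is integral, $|R_2|\geq\mu L_2$, and
\[
P[R]\cap\{\alpha+\theta\leq0\}\subseteq P_1[R_1],\qquad
P[R]\cap\{\alpha+\theta\geq1\}\subseteq P_2[R_2].
\]
We branch on $\alpha+\theta$ and apply the inductive hypothesis to both children.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
By Lemma~\ref{lem:valid}, only (c) remains, and it suffices to consider proofs from $P:=Q\cap B_\sigma$ over $\Z^n\cap B_\sigma$. Let $R:=[V]^d$. For $w\in P_\Phi$ and $s\in R$, the point $\phi(w,s)$ lies in $B_\sigma$ by~\eqref{eq:nonneg}. It lies in $Q$ because $G$ vanishes there and $s\geq\one$. Thus $P_\Phi\subseteq P[R]$.

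If a proof had at most $V^d/\mu$ nodes, Lemma~\ref{lem:transfer} would give a refutation of $P_\Phi$ over $\cW$ with at most $V^d$ nodes. Since $k\leq d$, this contradicts the choice of $\Phi$. So the number of nodes exceeds
\[
\frac{V^{m+1}}{(\eta V+1)^{k+1}}\geq\frac{V^{m-k}}{(7m\log(mV))^{k+1}}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:strict}
There is an absolute constant $\kappa>0$ such that, for every $k\geq1$, there are packing IPs with $k+1$ rows and arbitrarily large encoding size $\Sigma$ for which a single $(k+1)$-aggregation cut proves optimality, while every branch-and-cut proof of optimality with $k$-aggregation cuts has at least $2^{\Sigma^\kappa}$ nodes.
\end{corollary}
\begin{proof}
Take $m=k+1$ and the objective $c$. The optimal bound on $c^Tx$ is an $m$-aggregation cut, and it implies the target. When $V$ is large in terms of $k$, the bound in (c) is at least $\sqrt V$, and $\Sigma\leq(\log V)^C$ for an absolute constant $C$.
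\end{proof}

\begin{corollary}\label{cor:tight}
Fix $m>k\geq1$ and let $V\to\infty$. The shortest proof of the target from $Q\cap B_\sigma$ with $k$-aggregation cuts over $\Z^n\cap B_\sigma$ has size $\sigma^{m-k}$, up to a factor polynomial in $\log\sigma$. This holds both with and without branching.
\end{corollary}
\begin{proof}
Both $n$ and $\sigma/V$ are bounded by a polynomial in $\log\sigma$. Apply Theorems~\ref{thm:bounded} and~\ref{thm:packing}.
\end{proof}

Corollary~\ref{cor:tight} determines the exponent of $\sigma$ in Theorem~\ref{thm:bounded}. We do not know the best exponent of $n$ for $0/1$ programs.

\section{Covering Integer Programs}

The covering case needs only a change of sign.

\begin{theorem}\label{thm:covering}
Theorem~\ref{thm:packing} also holds with a covering polyhedron $Q=\{x\in\R^n_+:Ax\geq b\}$ and an inequality $c^Tx\geq\delta$. Consequently, so do Corollaries~\ref{cor:strict} and~\ref{cor:tight}.
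\end{theorem}
\begin{proof}
Let
\[
Q:=\{x\in\R^n_+ \,:\, -G+s_j-1\geq0\text{ for }j=1,\ldots,m\},
\]
and let the target be $-G-s_d\geq0$. By the coefficient estimate in Lemma~\ref{lem:valid}, in each of these inequalities every variable has a positive coefficient and the constant term is negative. This gives (a).

If $x\in Q\cap\Z^n$ violates~\eqref{eq:system}, then by~\eqref{eq:sign} the values $-G(x)+h(x)$ for $h\in\mathcal H$ are nonzero and have a common sign. The first row makes this sign positive, so the target holds. If $x$ satisfies~\eqref{eq:system}, then $G(x)=0$ and the argument of Lemma~\ref{lem:valid} is unchanged. This gives (b).

The proof of (c) evaluates the rows and the target only at points $\phi(w,s)$. Since $G$ vanishes at those points, that proof applies as written.
\end{proof}

\end{document}
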